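# Distortion–Classification–Power Trade-off for Linear-Plus-Sign Encoders: An Elementary Proof of the Design Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—Enttsel, Wang, Mangia, Rovatti and Gündüz state a design rule for sending a scalar Gaussian source over a Gaussian channel when the receiver must estimate both the sample and its sign. We prove this rule for their encoders $\alpha x+\beta\operatorname{sign}(x)$ with $\alpha,\beta\ge0$, at every positive signal-to-noise ratio and over the whole Pareto range, correcting a sign misprint. Uniqueness of the root of the design equation follows from one covariance inequality. Optimality of the root, which the original argument only asserts, follows from a longer but elementary estimate.

**Index Terms**—Zero-delay coding, binary classification, minimum mean square error, Gaussian channel.

## I. Introduction

Zero-delay joint source-channel coding maps each source sample directly to a channel input. For a Gaussian source and additive Gaussian noise, a linear map minimizes the mean squared error [2]. Necessary conditions for optimal maps in more general settings are given in [3]. Sums of a linear map and a sign function also appear in decentralized control [4].

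The closest earlier work is [1], which adds a constraint on the probability of misjudging the sign of the sample. Its Theorem 1 states that the best linear-plus-sign encoder is unique and meets the power and classification constraints with equality. This rests on two facts about moving toward the linear encoder at constant power: the classification risk increases, and the distortion decreases.

For the risk, [1] differentiates Owen's $T$ function and applies a chain of estimates, one of which is used in the wrong direction. The decrease of the distortion is asserted there without proof. We know of no later proof of the theorem.

This work replaces the risk calculation by a single application of Chebyshev's covariance inequality [5]. It also proves the decrease of the distortion, using Gaussian integration by parts [6], the derivative identity for conditional means [7], and the weighted Bayesian Cramér–Rao method [8]. No lemma of [1], table of integrals or closed-form decoder is needed.

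Appendix A covers everything that [1] argues by calculation, and it is much shorter. Appendix B supplies the missing step. With that step included, the complete proof is not shorter than the incomplete argument in [1].

## II. Problem setup

We use the normalized variables of [1]. Let $X$ and $Z$ be independent standard normal variables, and put $S=\operatorname{sign}(X)$ and $U=|X|$. For $(\alpha,\beta)\in\mathbb R_+^2=[0,\infty)^2$, the receiver observes
$$W=Y+Z,\qquad Y=\alpha X+\beta S.$$

The decoder and the classifier are chosen separately, so each may be taken optimal for the given encoder. Let $D=\mathbb E[\operatorname{Var}(X\mid W)]$ be the resulting distortion, and let $\mathcal R$ be the least error probability in guessing $S$ from $W$. The distortion-classification-power problem is
$$\min_{(\alpha,\beta)\in\mathbb R_+^2}D\qquad\text{s.t.}\quad \mathcal R\le P_e,\quad \mathbb E[Y^2]\le\mathrm{SNR}.\tag{DCP}$$

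## III. Binary classification

### A. Preliminaries

Let $\phi$, $\Phi$ and $Q$ be the standard normal density, distribution function and tail function. The skew-normal distribution function $\Phi_{\rm SN}(\cdot\,;\alpha)$ has density $2\phi(\xi)\Phi(\alpha\xi)$ [9]. Set
$$c=\mathbb E[U]=\sqrt{2/\pi},\qquad \varsigma=\sqrt{1+\alpha^2},\qquad m=c\alpha+\beta,\qquad \rho=\alpha+c\beta .$$

The transmitted power is $p=\alpha^2+2c\alpha\beta+\beta^2$. The encoders with $p=\mathrm{SNR}$ form the *full-power arc*
$$\beta(\alpha)=-c\alpha+\sqrt{\mathrm{SNR}-(1-c^2)\alpha^2},\qquad 0\le\alpha\le\sqrt{\mathrm{SNR}},\tag{1}$$
whose slope is $\beta'(\alpha)=-\rho/m$. We traverse it in the direction of increasing $\alpha$.

### B. Main results

The first result concerns the risk. It is proved in Appendix A.

**Lemma 1 (Classifier).** *For $\alpha,\beta\ge0$,*
$$\mathcal R=\mathbb E[Q(\alpha U+\beta)]=\Phi_{\rm SN}(-\beta/\varsigma;\alpha).\tag{2}$$
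*For $\mathrm{SNR}>0$, the risk increases continuously and strictly along the arc (1), from $Q(\sqrt{\mathrm{SNR}})$ to $\operatorname{arccot}(\sqrt{\mathrm{SNR}})/\pi$.*

The derivatives of the distortion depend on the posterior moments
$$a=\operatorname{Var}(X\mid W),\qquad b=\operatorname{Cov}(X,S\mid W).$$
Write $q=\mathbb E[b^2]$. The next two lemmas are proved in Appendix B.

**Lemma 2 (Moments).** *Let $\alpha,\beta>0$, and let $\kappa$ be the positive root of $\kappa^2=\varsigma^2+\alpha\beta\kappa$. Then*
$$\frac q\kappa\le\mathbb E[ab]\le\frac{c/\kappa^2-\beta(2\alpha+\beta\kappa)q}{\varsigma^2},\tag{3}$$
$$D\ge\frac1{1+p},\qquad D\ge q+\frac1{\max\{3+\alpha^2,\;2+2\alpha^2\}}.\tag{4}$$

**Lemma 3 (Distortion).** *For fixed $\alpha\ge0$, the distortion is strictly decreasing in $\beta\ge0$. For $\mathrm{SNR}>0$, it is also strictly decreasing along the arc (1).*

Lemmas 1 and 3 give the design rule.

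**Theorem 1 (DCP solution; stated in [1]).** *Let $\mathrm{SNR}>0$ and*
$$Q(\sqrt{\mathrm{SNR}})\le P_e\le\operatorname{arccot}(\sqrt{\mathrm{SNR}})/\pi .$$
*Then (DCP) has exactly one minimizer $(\alpha^\star,\beta^\star)\in\mathbb R_+^2$. It satisfies $\beta^\star=\beta(\alpha^\star)$, and $\alpha^\star$ is the unique root in $[0,\sqrt{\mathrm{SNR}}]$ of*
$$\Phi_{\rm SN}\!\left(-\beta(\alpha)/\sqrt{1+\alpha^2};\;\alpha\right)=P_e.\tag{5}$$

The two corner cases are the sign encoder, at the smallest $P_e$, and the linear encoder, at the largest. The minus sign in (5) is missing from the statement in [1], although it appears in the appendix of that paper.

Lemma 3 cannot be bypassed. By Lemma 1, the theorem for all admissible $P_e$ implies that each point of the arc has smaller distortion than every earlier point.

Lemma 1 also repairs the original uniqueness argument. Up to a positive factor, that argument bounds the derivative of the risk below by $cQ(t)-\phi(t)$ with $t>0$, and then substitutes an upper bound for $Q(t)$. In fact $cQ(t)-\phi(t)<0$ for all $t>0$.

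## IV. Conclusion

For a scalar Gaussian source and channel, we proved the design rule of [1] within the linear-plus-sign family. Along the full-power arc the risk rises and the distortion falls, so the optimum is the last feasible point. The first monotonicity has a very short proof. Our proof of the second ends in three algebraic cases, and a proof without cases would be of interest.

## Appendix A

*Proof of Lemma 1.* Given $S=\pm1$, the output has density $\mathbb E[\phi(w\mp(\alpha U+\beta))]$. Since $\phi(w-y)\ge\phi(w+y)$ for $w,y\ge0$, the sign of $W$ is a Bayes classifier. Its risk is
$$\Pr\{\alpha X+Z<-\beta\mid X>0\}=\mathbb E[Q(\alpha U+\beta)].$$
The variable $(\alpha X+Z)/\varsigma$ is standard normal. Given that it equals $\xi$, the event $X>0$ has probability $\Phi(\alpha\xi)$. Bayes' rule now gives (2).

For $\alpha=0$ the risk is $Q(\beta)$. For $\beta=0$ the error event consists of two wedges of angle $\operatorname{arccot}\alpha$ in the $(X,Z)$ plane, so the risk is $\operatorname{arccot}(\alpha)/\pi$.

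Finally, $\psi=\phi(\alpha U+\beta)$ is a nonincreasing function of $U$, so Chebyshev's inequality gives $\mathbb E[U\psi]\le c\,\mathbb E[\psi]$. Along the arc, for $\alpha>0$,
$$m\,\frac{d\mathcal R}{d\alpha}=\mathbb E[(\rho-mU)\psi]\ge(\rho-cm)\,\mathbb E[\psi]=(1-c^2)\,\alpha\,\mathbb E[\psi]>0.\qquad\blacksquare$$

*Proof of Theorem 1.* By Lemma 1, equation (5) has a unique root $\alpha^\star$, and the feasible points of the arc are those with $\alpha\le\alpha^\star$. By Lemma 3, the point at $\alpha^\star$ is strictly better than the others.

A feasible point off the arc has $\alpha\le\sqrt{\mathrm{SNR}}$ and $\beta<\beta(\alpha)$. Raising $\beta$ to $\beta(\alpha)$ preserves feasibility by (2), and strictly lowers $D$ by Lemma 3. $\blacksquare$

## Appendix B

The posterior moments below grow at most polynomially in $w$, and the densities have Gaussian tails, locally uniformly in $(\alpha,\beta)$. This justifies differentiation under the integral sign and removes boundary terms at infinity.

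Let $h(w)$, $s(w)$ and $u(w)=1-s^2$ denote $\mathbb E[X\mid W=w]$, $\mathbb E[S\mid W=w]$ and $\operatorname{Var}(S\mid W=w)$. Differentiating Bayes' formula, as in [7, Theorem 1], gives
$$h'=\operatorname{Cov}(X,Y\mid W)=\alpha a+\beta b,\qquad s'=\operatorname{Cov}(S,Y\mid W)=\alpha b+\beta u.\tag{6}$$

*Proof of Lemma 2.*

**Step 1: pointwise bounds.** Given $W=w$, the events $S=\pm1$ have probabilities $\pi_\pm=(1\pm s)/2$. On each of them, $U$ has density proportional to
$$\exp[-\varsigma^2t^2/2+\alpha(\pm w-\beta)t],\qquad t>0.$$
Let $\mu_\pm$ be its mean, $v_\pm$ its variance and $\lambda_\pm$ the value of the normalized density at $0$. Let $f$ be the density of $W$. Integration by parts and Bayes' rule give
$$\lambda_\pm=\varsigma^2\mu_\pm-\alpha(\pm w-\beta),\qquad \varsigma^2v_\pm=1-\mu_\pm\lambda_\pm,\qquad f\pi_\pm\lambda_\pm=\tfrac c2\phi(w\mp\beta).\tag{7}$$
With $\mu=(\mu_++\mu_-)/2$ and $\lambda=(\lambda_++\lambda_-)/2=\varsigma^2\mu+\alpha\beta$, we have
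$$b=u\mu>0,\qquad a=\pi_+v_++\pi_-v_-+u\mu^2,\qquad s'=u(\alpha\mu+\beta).\tag{8}$$

The functions $a,b,u,\mu,\lambda$ are even and $s$ is odd, so take $w\ge0$. Comparing the two exponential tilts gives $\mu_+\ge\mu_-$ and $\lambda_+\le\lambda_-$. Since $\pi_+\lambda_+=e^{2\beta w}\pi_-\lambda_-$,
$$s\ge\tanh(\beta w),\qquad \lambda_--\lambda_+\le2s\lambda.\tag{9}$$
Also $\pi_+v_+\ge\pi_-v_-$. Indeed, $\pi_\pm v_\pm=\min_z\int_0^\infty(t-z)^2f_{X|W}(\pm t\mid w)\,dt$, and the posterior density at $t>0$ is at least that at $-t$.

Put $\zeta=\varsigma^2a+\alpha\beta b$. Substituting (7) and (8) gives two expressions for it:
$$\begin{aligned}\zeta&=1-(\pi_+\mu_+-\pi_-\mu_-)(\pi_+\lambda_+-\pi_-\lambda_-)\\&=u+\tfrac u4(\mu_+-\mu_-)(\lambda_--\lambda_+)+\varsigma^2s\,(\pi_+v_+-\pi_-v_-).\end{aligned}$$
Hence
$$u\le\zeta\le1.\tag{10}$$
Moreover, $\mu_\pm'=\pm\alpha v_\pm$, so (7) and (9) give
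$$\mu'=\frac{\alpha(\mu_-\lambda_--\mu_+\lambda_+)}{2\varsigma^2}\le\frac{\alpha\mu s\lambda}{\varsigma^2}\le s\mu(\alpha\mu+\beta).$$
Since $u'=-2su(\alpha\mu+\beta)$, the product $b=u\mu$ is nonincreasing in $|w|$.

**Step 2: comparing $u$ with $b$.** Write $T=SW=\alpha U+\beta+\tilde Z$, where $\tilde Z=SZ$ is standard normal and independent of $U$. Let $F$ be either $1$ or $b$, and let $G=F\cdot(1-s)$. Integration by parts in $U$ gives
$$\mathbb E[(1-U^2)G(T)]=-\alpha\,\mathbb E[U\,G'(T)].$$
Condition both sides on $W$ and use $\pi_\pm(1\mp s)=u/2$. The average of $v_\pm+\mu_\pm^2$ is at least $\mu^2$, so the left side is at most $\mathbb E[Fu(1-\mu^2)]$. The right side equals
$$\alpha\,\mathbb E[Fs'U]-\tfrac\alpha2\,\mathbb E[F'u(\mu_+-\mu_-)].$$
This is at least $\alpha\,\mathbb E[Fs'\mu]$, because $\mathbb E[U\mid W]\ge\mu$ and $F'(\mu_+-\mu_-)\le0$. By (8),
$$\mathbb E[Fu(\varsigma^2\mu^2+\alpha\beta\mu)]\le\mathbb E[Fu].$$
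By Jensen's inequality, the mean of $\mu$ under the weight $Fu$ is therefore at most $1/\kappa$. The two choices of $F$, followed by Cauchy–Schwarz, give
$$\mathbb E[u]\ge\kappa\,\mathbb E[b],\qquad \mathbb E[bu]\ge\kappa q,\qquad \mathbb E[u^2]\ge\kappa^2q.\tag{11}$$

**Step 3: proof of (3).** By (7) and (9),
$$fu\lambda=\tfrac c2\big[(1-s)\phi(w-\beta)+(1+s)\phi(w+\beta)\big]\le c\,\phi(w)e^{-\beta^2/2}.$$
Consequently,
$$\Phi(w+\beta)-\Phi(w-\beta)=\phi(w)\int_{-\beta}^{\beta}e^{-y^2/2}\cosh(wy)\,dy\ge\frac{2\beta}{c}fu\lambda .$$
Integrating the formula for $fu\lambda$ by parts, we obtain
$$c=\mathbb E[u\lambda]+\frac c2\int s'(w)\,[\Phi(w+\beta)-\Phi(w-\beta)]\,dw\ge\mathbb E[u\lambda(1+\beta s')].$$
Now $u\lambda=\varsigma^2b+\alpha\beta u$ and $s'=\alpha b+\beta u$, so (11) yields
$$c\ge\kappa^2\big(\mathbb E[b]+\beta(\alpha+\beta\kappa)q\big).$$
On the other hand, (10) and (11) give
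$$\kappa q\le\mathbb E[b\zeta]=\varsigma^2\,\mathbb E[ab]+\alpha\beta q\le\mathbb E[b].$$
Since $\kappa-\alpha\beta=\varsigma^2/\kappa$, the last two displays prove (3).

**Step 4: proof of (4).** The first bound is the classical Gaussian converse [2]:
$$\tfrac12\log(1/D)\le I(X;W)\le\tfrac12\log(1+p).$$

For the second, we use the method of [8] with weight $V(t)=tQ(t)/\phi(t)$. It satisfies
$$V(0)=0,\qquad 0\le V\le1,\qquad \mathbb E[V(U)]=\tfrac12,\qquad (tV-V')'=2-V.$$
Put $\xi=UV(U)-V'(U)-\alpha\tilde ZV(U)$. Integration by parts in $U$ and $\tilde Z$ gives $\mathbb E[\xi\,J(U,T)]=\mathbb E[V\,\partial_1J(U,T)]$ for smooth $J$ whose derivatives grow polynomially. Taking $J=U-\mu_+(T)$ and $J=UV-V'$ in turn, we find
$$\mathbb E[\xi\,(U-\mu_+(T))]=\tfrac12,\qquad \mathbb E[\xi^2]=\mathbb E[V(2-V)]+\alpha^2\mathbb E[V^2]=1+(\alpha^2-1)\mathbb E[V^2].$$
By (8) and $b^2\le u\mu^2$,
$$\mathbb E[(U-\mu_+(T))^2]=\mathbb E[\pi_+v_++\pi_-v_-]\le D-q.$$
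Cauchy–Schwarz gives $D-q\ge1/(4\,\mathbb E[\xi^2])$. The claim follows from $1/4\le\mathbb E[V^2]\le1/2$. $\blacksquare$

*Proof of Lemma 3.* Let a dot denote differentiation in a direction $(\dot\alpha,\dot\beta)$. The variation of $h$ contributes nothing to $\dot D$, because $\mathbb E[X-h(W)\mid W]=0$. Thus, by (6),
$$\dot D=-2\,\mathbb E[(X-h(W))\,h'(W)\,\dot Y]=-2\,\mathbb E[(\alpha a+\beta b)(\dot\alpha a+\dot\beta b)].$$
As $a,b>0$, this proves the first claim.

The arc has direction $(m,-\rho)$, and by continuity we may assume $\alpha,\beta>0$. Put $r=\beta/\alpha$. Since $\mathbb E[a^2]\ge D^2$, we have $\dot D\le-2\alpha^2\Gamma$, where
$$\Gamma=(c+r)D^2+(r^2-1)\,\mathbb E[ab]-r(1+cr)\,q .$$
It remains to deduce $\Gamma>0$ from (3) and (4). Comparing the two sides of (3) gives
$$q\le q^*=\frac{c}{\kappa^2[\kappa+r(\kappa^2-1)]},\tag{12}$$
and those two sides coincide at $q=q^*$. Below we use $0.797<c<0.798$ and write $\theta=\alpha^2/\varsigma^2$.

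**Case 1: $r\ge1$.** Here $\kappa\ge1+\alpha^2$, so $D\ge q+1/\max\{2+\kappa,2\kappa\}$. The lower bound in (3) gives
$$\Gamma\ge(c+r)(D^2-q)-(r^2-1)(c-1/\kappa)q .$$
Since $(r+1)/(c+r)\le9/8$, it suffices to prove $D^2>q+\chi q$, where
$$\chi=\frac{9(r-1)}{8\kappa}\max\{0.8\kappa-1,\,0\}.$$

If $\kappa\le4/3$, then $D^2-q\ge D-\frac14-q\ge0.05$. Also $\chi=0$ unless $\kappa>5/4$. In that range $0.8\kappa-1\le(\kappa^2-1)/10$, so (12) gives $\chi q\le0.09/\kappa^3<0.05$.

If $\kappa\ge4/3$, then $D\ge q+2/(5\kappa)$, and (12) gives
$$D^2\ge\frac4{25\kappa^2}+\frac{4q}{5\kappa}\ge q\left[1+\frac{(\kappa-1)(\kappa^2+2\kappa-4)}{5\kappa}+\frac{(r-1)(\kappa^2-1)}5\right].$$
The middle term is positive. The last term is at least $\chi$, because $0.8\kappa-1\le(\kappa^2-1)/5$.

**Case 2: $r<1$ and $\alpha\ge1$.** In $\Gamma$, replace $D$ by $1/(1+p)$ and $\mathbb E[ab]$ by its upper bound in (3). The resulting lower bound is affine in $q$, so we need only check $q=0$ and $q=q^*$.

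At $q=0$, positivity is equivalent to
$$\sqrt{1-r^2}\,(1+2c\theta r+\theta r^2)<\sqrt{1+r/c}\;\kappa/\varsigma .$$
The left side is at most $1+2c\theta r+(\theta-\frac12)r^2$. With $\tau=\alpha^2/\varsigma$, the right side exceeds $(1+r/2)(1+\tau r/2)$, since $\kappa\ge\varsigma+\alpha\beta/2$. Comparing coefficients, it suffices that $\tau\ge3.2\,\theta-1$. This holds because
$$\varsigma^2(\tau+1-3.2\,\theta)=(\varsigma-\tfrac53)^2(\varsigma+\tfrac{17}{15})+\tfrac7{135}.$$

At $q=q^*$, put $\varepsilon=(1+p)/\kappa^2-1$. Positivity is equivalent to
$$c\,(2\varepsilon+\varepsilon^2)\,[1+r\kappa+r^2(c\kappa-1)]<r\Big[1-\frac c\kappa+r\Big((1-c^2)\kappa+c-\frac1\kappa\Big)\Big].\tag{13}$$
Since $\kappa\ge\sqrt2$, both square brackets are positive, so we may assume $\varepsilon>0$. As $\varepsilon=r\alpha^2(2c+r-\kappa)/\kappa^2$, this forces $\kappa<2.6$.

For $\alpha\ge1$ we have $\alpha^2(2c-\varsigma)\le0.2$ and $\alpha^2(1-\alpha^2/2)\le1/2$. Using $\kappa\ge\varsigma+r\alpha^2/2$, we obtain
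$$\varepsilon\le\frac{r(0.2+r/2)}{(\sqrt2+r/2)^2}\le\frac r5 .$$
Thus $2\varepsilon+\varepsilon^2\le0.44r$, and the left side of (13) is at most $r[0.36+r(0.64\kappa-0.35)]$. The right side is at least $r[0.43+r(0.36\kappa+0.79-1/\kappa)]$. Finally, the convex function $0.28\kappa+1/\kappa$ is below $1.14$ at both ends of $[\sqrt2,\,2.6]$. This proves (13).

**Case 3: $r<1$ and $\alpha\le1$.** Write $c(1+p)^2/\kappa^2=c\varsigma^2+\alpha\beta H$, so that
$$H=c\,\big[4c+2r-\kappa+\alpha\beta(2c+r-\kappa)^2/\kappa^2\big].$$
Since $(1+p)D\ge1$, the upper bound in (3) gives $\mathbb E[ab]\le cD^2+r\theta[HD^2-(2+r\kappa)q]$. Hence
$$\Gamma/r\ge L\,(D^2-q)-(1-r^2)\,\theta\,(H-2-r\kappa)\,D^2,\tag{14}$$
where $L=1+cr-(1-r^2)\theta(2+r\kappa)$.

For the first term, $\theta\le1/2$ and $\kappa\le\sqrt2+r$ give $L\ge1-2\theta=(1-\alpha^2)/\varsigma^2$. By (4), $D^2\ge4q/(3+\alpha^2)$, so $D^2-q\ge(1-\alpha^2)D^2/4$.

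For the second term, $0\le2c+r-\kappa\le0.6+r$ and $\alpha\beta/\kappa^2\le r/(2+r)$. The squared term therefore contributes at most $0.7r$ to $H$. Since $\kappa\le2$,
$$\kappa-1=\alpha^2\,\frac{1+r\kappa}{1+\kappa}\ge\frac{\alpha^2(1+2r)}3 .$$
Together with $(c+r)(1+2r)\ge4\sqrt{2c}\,r\ge5r$, this gives
$$H-2-r\kappa\le(4c^2-2-c)+(2c-0.3)r-1.6\,\alpha^2r\le r(1.05-1.6\,\alpha^2).$$

Substituting these bounds in (14),
$$\frac{\varsigma^2\,\Gamma}{rD^2}\ge\frac{(1-\alpha^2)^2}4-\alpha^2r(1-r^2)(1.05-1.6\,\alpha^2).$$
This is positive when $1.6\,\alpha^2>1.05$. Otherwise, $r(1-r^2)\le0.4$ bounds it below by $0.25-0.92\,\alpha^2+0.89\,\alpha^4$. This quadratic in $\alpha^2$ has negative discriminant, so it is positive. $\blacksquare$
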